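# How Much Can a Capped Bundle Discount Earn? An Exact Fluid Bound and the Effect of Small Inventories

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** In the model of Ettl et al. (2020), a seller with limited inventory posts full prices and offers each consumer one bundle, discounted by at most a fraction $\epsilon$. We study the *lift*: the ratio of optimal revenue with such offers to optimal revenue without them. Consumers have quasi-linear utility, valuation distributions are known, and prices are continuous.

**Methodology:** We construct worst-case markets, and we prove upper bounds by contracting prices toward the opportunity costs of inventory.

**Academic and Practical Relevance:** For one product the lift is at most $1+\ln\frac1{1-\epsilon}\approx1+\epsilon$. Known extensions of this bound restrict the demand model. We allow arbitrary valuations over baskets, as well as inventory constraints.

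**Results:** When inventory constraints hold in expectation, the supremum of the lift is exactly the root $\Lambda>1$ of $\Lambda e^{1-\Lambda}=1-\epsilon$, so $\Lambda=1+\sqrt{2\epsilon}+O(\epsilon)$. With hard inventory constraints, independent consumers and repricing before each arrival, the same constant is exact for unit-demand and for additive valuations. For general valuations over baskets of at most $k\ge3$ products, with at least $B$ units of each product, the supremum lies between $\max\{\Lambda,\frac1{150}(k/\ln k)^{1/B}\}$ and $4\max\{\Lambda,e(2k)^{1/B}\}$.

**Managerial Implications:** In the worst case, a 5% cap is worth 35% of revenue even with ample stock, and a seller who sets full prices without anticipating the offers forfeits all of this gain. With small inventories and large baskets of complements, no positive cap keeps the lift bounded.

*Key words:* pricing and revenue management, bundling, personalization, inventory, worst-case analysis

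## 1. Introduction

An online seller can personalize prices while showing every shopper the same price list. It leaves the list in place and adds a modest discount on a bundle chosen for the individual. Ettl, Harsha, Papush and Perakis (2020) model this practice on two levels. The upper level sets full prices from aggregate demand and inventory. The lower level selects a bundle for each consumer and prices it at no less than $1-\epsilon$ times its full price. They report revenue gains of 2–7% over existing practice. They also compare their algorithms with a Clairvoyant whose full prices come from an oracle.

We ask how far better algorithms could take these results. How much can capped offers add once full prices have been optimized? What can an algorithm guarantee if its upper level ignores the offers?

One might expect a discount of $\epsilon$ to change revenue by about $\epsilon$. With several products, this fails in two ways. With ample stock, the worst-case effect has order $\sqrt\epsilon$, and we find it exactly. With few units, a discount also lets the seller decide which *combination* of products remains in stock. The value of that decision does not vanish with $\epsilon$.

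### 1.1. Contributions

All results concern revenue and quasi-linear consumers with known valuation distributions.

1. **The exact worst-case lift in the fluid model.** It equals $\Lambda(\epsilon)$ (Theorem 1). We approach it in three ways: by bundling without personalization, by personalization without bundling, and by two-product bundles under additive valuations. Thus the two tools together have the same worst-case value as either one alone.

2. **A limit on two-level algorithms.** Suppose that full prices are optimized as if no offers will be made. Then no offer rule guarantees more than $1/\Lambda(\epsilon)$ of the Clairvoyant's revenue. In the fluid model, making no offers already attains this ratio (Corollary 1).

3. **Nearly matching bounds at every inventory level.** With independent consumers and repricing before each arrival, $\Lambda(\epsilon)$ remains exact for unit-demand and for additive valuations (Theorem 2). For general valuations, baskets of at most $k$ products and at least $B$ units of each, the worst-case lift has order $\Lambda(\epsilon)+k^{1/B}$, up to a factor $(\ln k)^{1/B}$ (Theorem 3). The lower bound holds for every $\epsilon>0$ and compares two implementable policies.

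### 1.2. Literature Review

Two bodies of work are closest to ours. The first bounds the value of price discrimination. Elmachtoub et al. (2021) give tight single-product bounds in terms of statistics of the valuation distribution, and the Lambert function also appears there. Jin and Li (2026) restrict the number of prices. Gallego and Berbeglia (2021, Corollary 1) restrict their range, as we do. Without inventory constraints, they obtain the tight factor $1+\ln\frac1{1-\epsilon}$ for multiple products, under a condition on demand that holds for a single product. Our examples show that without such a condition, the worst-case gain rises from order $\epsilon$ to order $\sqrt\epsilon$.

Our upper bounds build on known methods. Cutting all prices proportionally to repair incentives is an idea attributed to Nisan (see Chawla et al. 2007), and Madarász and Prat (2017) use a version with costs. Our Lemma 1 is the scaling lemma of Chawla et al. (2022, Lemma 3.1), applied to margins. Without inventory constraints, the upper bound in Theorem 1 follows from their lemma by optimizing the scaling range. Chawla et al. (2023) combine scaling with Lagrangian costs to obtain a logarithmic approximation for buy-many mechanisms under supply constraints. What we add in Theorems 1 and 2 is the matching constructions, and the fact that inventory leaves the sharp constant unchanged in the cases stated.

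The second body of work concerns online sales from limited stock. Golrezaei et al. (2014) and Chen et al. (2024) obtain competitive ratios for recommendations at given prices. Gallego and van Ryzin (1997) show that fluid pricing is asymptotically optimal. Talluri and van Ryzin (1998) show that bid prices can be suboptimal when opportunity costs are not additive, and our second construction amplifies this phenomenon. Ma et al. (2020) use approximate value functions to obtain a $1/(1+k)$ guarantee for network revenue management. Fotakis et al. (2025) study how the welfare of static bundle pricing depends on bundle size and supply.

Chawla et al. (2024) compare sequential item pricing with its fluid relaxation. For monotone valuations over $n$ products with one unit each, they bound the gap by $4n^2$ and give examples with gap $\Omega(\sqrt n)$. A gap to a relaxation does not show that discounts can recover any of the lost revenue. Theorem 3 exhibits a gap that arbitrarily small discounts do recover.

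## 2. Problem Setting and Model Formulation

There are products $N=\{1,\dots,n\}$ with initial inventories $I_i^0>0$. A *basket* is a set of at most $k$ products. For a vector $x$, write $x(A)=\sum_{i\in A}x_i$.

A consumer has a random real value $v(A)$ for each basket, with $v(\emptyset)=0$ and $\mathbb E\max_A|v(A)|<\infty$. Valuations are *unit-demand* if $k=1$. They are *additive* if $k=n$ and $v(A)=\sum_{i\in A}v_i$. Values may be correlated across baskets.

Before seeing $v$, the seller posts full prices $p\in[0,\infty]^n$, where an infinite price *closes* a product. The seller may then observe $v$ and offer a bundle $S$ of open products at a price $q$ with
$$(1-\epsilon)\,p(S)\le q\le p(S),\qquad 0<\epsilon<1. \tag{1}$$
A basket $A$ costs $p(A)-p(S)+q$ if it contains $S$, and $p(A)$ otherwise. The consumer maximizes value minus payment. Ties go to the offered bundle, then to the larger payment, and then follow a fixed order. A *list policy* makes no offers.

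For $W\subseteq N$, let $u_W(p)=\max_{A\subseteq W}\{v(A)-p(A)\}$, where the maximum is over baskets. If the consumer buys $A$ and pays $r$, then
$$v(A)-r\ge u_N(p)\qquad\text{and}\qquad r\ge(1-\epsilon)\,p(A). \tag{2}$$
Our upper bounds use no other property of the offers. They therefore also cover sellers who observe only features of the consumer.

The model includes logit choice over baskets with one price coefficient per consumer. It excludes purchase propensities that do not arise from quasi-linear utility, which Ettl et al. also permit.

### 2.1. Dynamic Programming Formulation

Consumers $t=1,\dots,T$ arrive in order, with independent valuations drawn from known distributions $F^t$. Inventories are integers. The seller may reset full prices before each arrival and must close sold-out products.

Let $V^P$ and $V^L$ be the optimal expected revenues with and without offers. Then $V^L=V_1(I^0)$, where $V_{T+1}=0$ and
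$$V_t(I)=\sup_{x}\ \mathbb E\big[x(A_x)+V_{t+1}(I-\mathbf e_{A_x})\big]. \tag{3}$$
Here $x$ ranges over prices that close the sold-out products, $A_x$ is the basket bought at $x$ without an offer, and $\mathbf e_A$ is the indicator vector of $A$. Since products can be closed, $V_t$ is nondecreasing in $I$.

### 2.2. Fluid and Clairvoyant Formulations

In the fluid model, period $t$ has $K^t$ consumers with valuation distribution $F^t$. For each period, a *plan* specifies an offer rule and a random full price vector that is independent of the consumer's valuation. Randomization represents time-sharing within the period. A plan is feasible if the expected total sales of each product $i$ are at most $I_i^0$.

Let $J^P$ and $J^L$ be the optimal revenues with and without offers. Then $J^L$ is the value of the upper-level program of Ettl et al. (their formulation (8)), with continuous prices and time-sharing. If $F^t$ describes the mix of arrivals in period $t$, then $J^P$ is at least the value of their Clairvoyant (their formulation (4)) at any full prices.

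When every $K^t=1$, a dynamic policy induces a feasible plan, so $V^P\le J^P$.

### 2.3. Challenges

Cutting every full price by $\epsilon$ does not reproduce the effect of the offers, for three reasons. Constraint (1) lets the discount on a whole bundle subsidize one of its products. A general price cut also makes the consumer's alternatives cheaper. Finally, the cut may raise demand above the available stock.

## 3. Bounds on the Lift

Let $\Lambda=\Lambda(\epsilon)$ be the unique solution greater than one of
$$\Lambda-\ln\Lambda=1+\ln\frac1{1-\epsilon},\qquad\text{and put}\qquad \alpha^*=e^{1-\Lambda}=\frac{1-\epsilon}{\Lambda}. \tag{4}$$
In terms of the lower branch of the Lambert function, $\Lambda=-W_{-1}(-(1-\epsilon)/e)$. A Taylor expansion gives $\Lambda=1+\sqrt{2\epsilon}+O(\epsilon)$ as $\epsilon\to0$.

The lower bounds below are proved in Section 4, and the upper bounds in Appendix A.

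### 3.1. The Fluid Model

**THEOREM 1.** *Every fluid instance satisfies $J^P\le\Lambda J^L$. The constant cannot be reduced, even with a single consumer and nonbinding inventories, within any of the following classes:*

1. *additive valuations with i.i.d. product values, and an offer that does not depend on the consumer;*
2. *unit-demand valuations, and offers of one product;*
3. *additive valuations, and offers of two products.*

The proof uses the cap only in aggregate. The bound therefore holds for any plan whose revenue is at least $1-\epsilon$ times the full-price value of its sales.

Call an algorithm *two-level* if it takes its full prices from an optimal plan for $J^L$ and then makes offers by any rule. This is the design of the multiplicative and separable-item algorithms of Ettl et al.

**COROLLARY 1.** *No two-level algorithm guarantees more than $1/\Lambda$ of the revenue of the Clairvoyant with optimal full prices. This holds even with i.i.d. additive values and nonbinding inventories. In the fluid model, a two-level algorithm that makes no offers earns at least $J^P/\Lambda$.*

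### 3.2. The Dynamic Model

The constant survives hard inventory constraints whenever the opportunity cost of a basket is additive over its products. It survives approximately when inventories are large.

**THEOREM 2.** *(a) If all valuations are unit-demand, or all are additive, then $V^P\le\Lambda V^L$ at every inventory level. The constant is best possible for both classes.*

*(b) For arbitrary valuations, if every $I_i^0\ge B\ge1$, then*
$$V^L\ge\Big(1-\sqrt{2\ln(nB)/B}\Big)\Big(1-\frac1B\Big)\frac{V^P}{\Lambda}.$$

Outside these cases the lift can be much larger. Let $G(\epsilon,k,B)$ be the supremum of $V^P/V^L$ over dynamic instances with basket limit at most $k$ and all inventories at least $B$.

**THEOREM 3.** *For all $\epsilon\in(0,1)$ and all integers $k\ge3$ and $B\ge1$,*
$$\max\Big\{\Lambda,\ \frac1{150}\Big(\frac{k}{\ln k}\Big)^{1/B}\Big\}\ \le\ G(\epsilon,k,B)\ \le\ 4\max\big\{\Lambda,\ e(2k)^{1/B}\big\}.$$

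## 4. Worst-Case Markets

### 4.1. Markets with Ample Inventory

Each market in this subsection has one consumer and at least one unit of every product. The fluid and dynamic models then coincide.

Fix $\alpha\in(\alpha^*,1)$. Let $X\in[\alpha,1]$ satisfy $\mathbb P(X\ge x)=\alpha/x$ on that interval. Then
$$x\,\mathbb P(X\ge x)\le\alpha\ \text{ for all }x\ge0,\qquad \mu:=\mathbb EX=\alpha\Big(1+\ln\frac1\alpha\Big)>1-\epsilon. \tag{5}$$
The last inequality holds because $\mu$ increases in $\alpha$ and equals $1-\epsilon$ at $\alpha^*$. In each market we finally let $\alpha\downarrow\alpha^*$, so that $(1-\epsilon)/\alpha\to\Lambda$.

**Market 1: Bundling Without Personalization**

This market uses the averaging effect of large bundles (Bakos and Brynjolfsson 1999). Values are additive and i.i.d. Each $v_i$ equals $\alpha$ with probability $\eta$ and is otherwise distributed as $X$. Choose $\eta>0$ small enough that $\mathbb Ev_i>1-\epsilon$.

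A price $x\le\alpha$ earns $x$ from a product, and a higher price earns at most $(1-\eta)\alpha$. Thus $\alpha$ is the unique optimal list price, and $J^L=\alpha n$.

Now post full prices of 1 and offer all $n$ products for $(1-\epsilon)n$. No basket has positive utility at full price, so the consumer accepts whenever $\sum_iv_i\ge(1-\epsilon)n$. By the law of large numbers, revenue is at least $(1-\epsilon-o(1))n$. The lift is therefore at least $(1-\epsilon)/\alpha-o(1)$ as $n\to\infty$.

*Proof of Corollary 1.* In Market 1, a two-level algorithm posts $\alpha$ for every product, so it collects at most $\alpha n$. The plan above does not observe $v$ and is available to the Clairvoyant. This proves the first claim. The last claim is the upper bound of Theorem 1. ∎

**Market 2: Personalization Without Bundling**

Fix $\rho>1$ and let $g(y)=\int_0^y\mathbb P(X\ge x)\,dx$. By (5),
$$g(y)\le\min\{y,1\},\qquad g(1)=\mu,\qquad g(y)-g(y/\rho)\le\alpha\ln\rho.$$
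Index both products and consumer types by $0,\dots,L$, with $\mathbb P(\text{type}\ge m)=\rho^{-m}$. Type $m$ has unit demand and values product $j$ at $\rho^mg(\rho^{j-m})$.

Post $p_j=\rho^j$, so that no product gives positive utility. Offer product $m$ to type $m$ for $(1-\epsilon)\rho^m$. She accepts, since $\mu>1-\epsilon$. Hence $J^P\ge(1-\epsilon)(1-1/\rho)L$.

To bound $J^L$, we use the standard accounting of information rents (Myerson 1981). Fix any list prices, and let $U_m\ge0$ be the utility of type $m$. Put $y_m=\rho^{j-m}$ if she buys product $j$, and $y_m=0$ if she buys nothing. Type $m+1$ can imitate her, so
$$U_{m+1}-U_m\ge\rho^{m+1}g(y_m/\rho)-\rho^mg(y_m).$$
Expected utility is therefore
$$U_0+\sum_{m<L}\rho^{-m-1}(U_{m+1}-U_m)\ \ge\ \sum_{m<L}\big[g(y_m/\rho)-g(y_m)/\rho\big].$$
The expected value of the purchase is $(1-1/\rho)\sum_{m<L}g(y_m)+g(y_L)$. Subtracting, revenue is at most
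$$\sum_{m<L}\big[g(y_m)-g(y_m/\rho)\big]+g(y_L)\le L\alpha\ln\rho+1.$$
As $L\to\infty$ and then $\rho\downarrow1$, the ratio of our two bounds tends to $(1-\epsilon)/\alpha$.

**Market 3: Two-Product Bundles**

Here we pair a high value with a low value, and choose the two full prices so that the weighted average is close to $\mu$.

Let $X,X'$ be independent copies of the variable in (5). If they lie on opposite sides of $\mu$, put $w=|X'-\mu|$ and $w'=|X-\mu|$. Otherwise put $w=w'=0$. With $\kappa=\mathbb E(X-\mu)^+=\mathbb E(\mu-X)^+>0$, we have almost surely
$$wX+w'X'=\mu(w+w'),\qquad \mathbb E[w\mid X]=\mathbb E[w'\mid X']=\kappa. \tag{6}$$

Let $\rho=\mu/(1-\epsilon)>1$. The products are $a_1,\dots,a_L$ and $b_1,\dots,b_L$. The consumer draws $X$, $X'$ and an independent scale $m\in\{1,\dots,L\}$. Scale $m$ has probability $\nu\rho^{-m}$, where $\nu$ is a normalizing constant.

If $\min\{w,w'\}<\rho^{1-m}$, all her values are zero. Otherwise put
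$$j=m+\lfloor\log_\rho w\rfloor,\qquad j'=m+\lfloor\log_\rho w'\rfloor.$$
Both indices lie in $\{1,\dots,L\}$. She values $a_j$ at $X\rho^j$, $b_{j'}$ at $X'\rho^{j'}$, and every other product at zero, additively.

At list price $x\rho^j$, product $a_j$ earns at most
$$\nu x\sum_m\rho^{j-m}\,\mathbb P\big(\rho^{j-m}\le w<\rho^{j-m+1},\ X\ge x\big)\le\nu x\,\mathbb E\big[w\mathbf 1_{\{X\ge x\}}\big]\le\nu\kappa\alpha,$$
by (5) and (6). The same holds for $b_j$, so $J^L\le2L\nu\kappa\alpha$.

Now price $a_j$ and $b_j$ at $\rho^j$, so that no basket gives positive utility. Offer each consumer with nonzero values her pair $S$ at the maximum discount. By (6), her value for $S$ exceeds
$$\rho^{m-1}\mu(w+w')=(1-\epsilon)\rho^m(w+w')\ge(1-\epsilon)p(S).$$
She accepts and pays at least $(1-\epsilon)\rho^{m-1}(w+w')$. Hence
$$J^P\ge\frac{\nu(1-\epsilon)}{\rho}\sum_{m=1}^L\mathbb E\Big[(w+w')\mathbf 1_{\{\min\{w,w'\}\ge\rho^{1-m}\}}\Big].$$
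The summands increase to $2\kappa$, so the lift is at least $(1-\epsilon)/(\rho\alpha)-o(1)$ as $L\to\infty$. Finally, $\rho\to1$ as $\alpha\downarrow\alpha^*$.

The three markets prove the tightness claims in Theorems 1 and 2(a). Market 2 also shows that $G(\epsilon,k,B)\ge\Lambda$.

### 4.2. Markets with Small Inventories

**A Four-Product Example**

Take $k=2$ and one unit each of $a_0,a_1,b_0,b_1$. Call a pair $\{a_y,b_z\}$ *straight* if $y=z$ and *crossed* otherwise. Fix $0<\gamma\le\epsilon/2$.

The first consumer wants one uniformly random pair $\{a_y,b_z\}$. She values it at $1-\gamma$ if it is straight and at 1 if it is crossed. The second consumer values either straight pair at 2. All other baskets are worth zero.

With offers, the seller first prices each product at $(1+\gamma)/2$. If the first consumer's pair is straight, it is offered at $1-\gamma$. The seller then charges the second consumer 2. This earns $2+(1-\gamma)/2$.

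Without offers, total revenue is at most 3 if a straight type buys her pair, at most 1 if a crossed type does, and at most 2 otherwise. If both straight types would buy, the four prices sum to at most $2-2\gamma$, so some crossed type would also buy. Hence $V^L\le9/4$. Letting $\gamma\to0$ gives $G(\epsilon,2,1)\ge10/9$ for every $\epsilon>0$.

**The General Construction**

Fix $T\ge B+2$, and put $M=2T^2$ and $\gamma=\min\{\epsilon/2,1/100\}$.

*Products.* For each set $\tau\subseteq\{1,\dots,T\}$ of size $B+1$, create a *block* of four products $a_{\tau0},a_{\tau1},b_{\tau0},b_{\tau1}$, with $B$ units each. The largest member of $\tau$ is the block's *last* consumer. The other $B$ members are its *early* consumers.

*Baskets.* Let $E_t$ be the set of blocks in which $t$ is early. For $y,z\in\{0,1\}^{E_t}$, define the *pattern*
$$P(y,z)=\bigcup_{\tau\in E_t}\{a_{\tau y_\tau},\,b_{\tau z_\tau}\}.$$
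A *completion* for $t$ consists of one straight pair from each block in which $t$ is last. A pattern and a completion together contain $k_0=2\binom{T-1}{B}$ products. We take $k_0$ as the basket limit.

*Valuations.* Consumer $t$ draws one *straight pattern* $P(y^0,y^0)$ and $M$ *random patterns* $P(y^j,z^j)$. All bits are independent and uniform. Her values are as follows.

- A random pattern together with any completion is worth 1.
- The straight pattern together with any completion is worth $1-\gamma$, unless the previous rule applies.
- Every other basket is worth zero.

**PROPOSITION 1.** *In this market, $V^P\ge0.98\,T$ and $V^L\le27B(\ln T)^{1/B}$.*

*Proof.* **Step 1: Offers serve everyone.** Price every in-stock product at $1/k_0$. Offer each consumer her straight pattern, with an in-stock completion, for $1-2\gamma$. This satisfies (1). It gives her utility at least $\gamma$, while every other basket gives at most zero.

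Such an offer always exists. An early consumer of a block has at most $B-1$ predecessors in it, so all four products are in stock. The $B$ early consumers each take one straight pair, so at least one straight pair remains for the last consumer. Thus $V^P\ge(1-2\gamma)T\ge0.98\,T$.

Now fix a list policy. Call a sale *straight* if the basket has value $1-\gamma$, and *random* if it has value 1. Each such sale earns at most 1, and other sales earn nothing.

**Step 2: Straight sales are rare.** Condition on the history and on the prices $x$ posted to consumer $t$. These are independent of her patterns. Let $Y=x(P(y^0,y^0))$ and $\Psi(\xi)=\mathbb P(Y\le\xi)$. For all $y$ and $z$,
$$x(P(y,z))+x(P(z,y))=x(P(y,y))+x(P(z,z)).$$
This exchange identity is the one used in the theory of weighted voting (Taylor and Zwicker 1992).

Draw $y$ and $z$ independently and uniformly. With probability $\Psi(\xi)^2$, both terms on the right are at most $\xi$, and then so is at least one term on the left. By symmetry, a random pattern costs at most $\xi$ with probability at least $\Psi(\xi)^2/2$.

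A straight sale requires every random pattern to cost more than $Y$. Otherwise, the consumer would gain by switching patterns and keeping her completion. Since $\mathbb P(\Psi(Y)\le f)\le f$ for all $f\in[0,1]$, the probability of a straight sale is at most
$$\mathbb E\,e^{-M\Psi(Y)^2/2}\le\int_0^1e^{-Mf^2/2}\,df\le\sqrt{\frac{\pi}{2M}}<\frac1T.$$
The expected number of straight sales is therefore at most 1.

**Step 3: Few random sales fit in the inventory.** Let $s=1+\lceil8B(3\ln T)^{1/B}\rceil$. A *selection* consists of $s$ consumers and the index of one random pattern for each. There are at most $(TM)^s\le T^{4s}$ selections.

A block whose members are all selected is *broken* if the selected patterns of its $B$ early consumers use the same crossed pair in it. Those purchases would exhaust one product from each straight pair, leaving the last consumer without a completion. Hence $s$ random sales can occur only if some selection has no broken block.

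Fix a selection. Each of its $\binom{s}{B+1}$ blocks is broken with probability $2\cdot4^{-B}$. These events depend on disjoint sets of bits, so they are independent. Using $B+1\le2^B$,
$$\binom{s}{B+1}=\frac{s}{B+1}\binom{s-1}{B}\ge\frac{s}{B+1}\Big(\frac{s-1}{B}\Big)^B\ge3s\,4^B\ln T.$$
The selection thus has no broken block with probability at most $T^{-6s}$. By a union bound, $s$ or more random sales occur with probability at most $T^{-2s}\le1/T$. Their expected number is at most $(s-1)+1=s$.

Since $T\ge3$, Steps 2 and 3 give
$$V^L\le s+1\le8B(3\ln T)^{1/B}+3\le27B(\ln T)^{1/B}.\qquad∎$$

*Proof of the lower bound in Theorem 3.* Put $T=1+\lfloor(B/e)(k/2)^{1/B}\rfloor$, so that $T\ge Bk^{1/B}/(2e)$. If $T\le B+1$, then $k^{1/B}\le4e$, and the claim follows from $G\ge\Lambda>1$.

Otherwise the construction applies, and
$$T\le2(T-1)\le k_0\le2\big(e(T-1)/B\big)^B\le k.$$
Proposition 1 gives
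$$\frac{V^P}{V^L}\ge\frac{0.98}{54e}\Big(\frac{k}{\ln k}\Big)^{1/B}\ge\frac1{150}\Big(\frac{k}{\ln k}\Big)^{1/B}.\qquad∎$$

The policy in Step 1 never changes the full price of an in-stock product. Its advantage therefore persists if full prices can be revised only periodically, as in Ettl et al.

### 4.3. Comparisons

Table 1 compares Theorem 1 with the single-product bound.

**Table 1. Worst-case value of a discount cap in the fluid model.**

| Cap $\epsilon$ | 1% | 5% | 10% | 15% | 20% |
|---|---|---|---|---|---|
| Gain with one product and ample stock, $\ln\frac1{1-\epsilon}$ | 1.0% | 5.1% | 10.5% | 16.3% | 22.3% |
| Gain with many products, $\Lambda-1$ | 14.9% | 35.5% | 53.2% | 68.3% | 82.4% |
| Best two-level guarantee, $1/\Lambda$ | 0.871 | 0.738 | 0.653 | 0.594 | 0.548 |

These are worst-case values, and they do not predict the gain on a particular data set. They do show where a better guarantee must come from. No refinement of the offer rule can improve the last row, so the full prices must anticipate the offers.

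Theorem 3 identifies how much stock keeps the lift bounded. For fixed $\epsilon$, the worst-case lift stays bounded as $k\to\infty$ if and only if $B=\Omega(\ln k)$. The two bounds in the theorem agree up to an absolute constant when $B\ge\ln\ln k$. For smaller $B$, we have not closed the gap of order $(\ln k)^{1/B}$.

## Appendix A: Proofs of the Upper Bounds

For costs $c\in[0,\infty)^n$ and a set $W\subseteq N$, define the best list profit from one consumer with $v\sim F^t$:
$$\Pi_t(c,W)=\sup\big\{\mathbb E[x(A_x)-c(A_x)]:\ x_i=\infty\text{ for }i\notin W\big\}.$$
This quantity is finite and nonnegative. The proofs use three lemmas about it, which appear at the end.

**Proof of the upper bound in Theorem 1.** View $J^L$ as a function of the inventory vector. It is finite and nondecreasing on $[0,\infty)^n$, and it is concave because plans can be mixed. It therefore has a supergradient $c\ge0$ at the interior point $I^0$.

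Take any list prices $x^1,\dots,x^T$, with total expected revenue $R$ and expected sales vector $d$. Then $R\le J^L(d)\le J^L(I^0)+c\cdot(d-I^0)$. Taking the supremum of $R-c\cdot d$ over the prices gives
$$\sum_tK^t\,\Pi_t(c,N)+c\cdot I^0\le J^L.$$
Now consider a feasible plan with offers, under which a period-$t$ consumer buys $A_t$ and pays $r_t$. Feasibility gives $\sum_tK^t\,\mathbb Ec(A_t)\le c\cdot I^0$. By Lemma 2,
$$\sum_tK^t\,\mathbb Er_t\le\Lambda\sum_tK^t\big(\Pi_t(c,N)+\mathbb Ec(A_t)\big)\le\Lambda J^L.\qquad∎$$

**Proof of the upper bound in Theorem 2(a).** Fix $t$ and $I$, and let $W$ be the set of in-stock products. Put $c_i=V_{t+1}(I)-V_{t+1}(I-\mathbf e_i)\ge0$ for $i\in W$, and $c_i=0$ otherwise. We claim that every basket $A\subseteq W$ satisfies
$$V_{t+1}(I)-V_{t+1}(I-\mathbf e_A)=c(A). \tag{7}$$
By (3), this claim implies
$$V_t(I)=V_{t+1}(I)+\Pi_t(c,W). \tag{8}$$

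For unit demand, (7) is the definition of $c$. For additive valuations, we show by backward induction that each $V_t$ is a sum of functions of the individual $I_i$. If $V_{t+1}$ has this form, then (7) and (8) hold, and $c_i$ depends only on $I_i$. Additivity gives
$$\Pi_t(c,W)=\sum_{i\in W}\ \sup_{c_i\le x<\infty}(x-c_i)\,\mathbb P(v_i\ge x).$$
By (8), $V_t$ has the same form.

Run any policy with offers, and let $I^t$ be its inventory before consumer $t$. Condition on the history and apply Lemma 2, (7) and (8). This gives
$$\mathbb Er_t\le\Lambda\,\mathbb E\big[V_t(I^t)-V_{t+1}(I^{t+1})\big].$$
Summing over $t$ yields $V^P\le\Lambda V^L$. ∎

**Proof of Theorem 2(b).** Let $\eta=\sqrt{2\ln(nB)/B}$. We may assume that $\eta<1$. Take a feasible fluid list plan with every $K^t=1$. Independently for each consumer, draw prices from the plan with probability $1-\eta$, and otherwise close all products.

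If stock-outs are ignored, the demand for product $i$ is a sum of independent Bernoulli variables with mean at most $(1-\eta)I_i^0$. By the Chernoff bound, it reaches $I_i^0$ with probability at most
$$\exp\big(I_i^0(\eta+\ln(1-\eta))\big)\le e^{-\eta^2B/2}=\frac1{nB}.$$

Follow these prices until some product sells out, and then close all products. Consumer $t$ is reached with probability at least $1-1/B$, independently of her valuation and her prices. Hence $V^L\ge(1-\eta)(1-1/B)J^L$. Finally, $J^L\ge J^P/\Lambda\ge V^P/\Lambda$. ∎

**Proof of the upper bound in Theorem 3.** We bound $V_t$ from below by a function that is additive over products. It is a pessimistic estimator in the sense of Raghavan (1988).

Let $\theta=1/\max\{\Lambda,e(2k)^{1/B}\}$. Fix a policy with offers, with baskets $A_t$, payments $r_t$ and expected revenue $R$. Define
$$d_{it}=\mathbb P(i\in A_t),\qquad w_{it}=\tfrac12\,\mathbb E\big[r_t\mathbf 1_{\{i\in A_t\}}\big].$$
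Then $\sum_td_{it}\le I_i^0$ and $\sum_{i,t}w_{it}\le kR/2$.

Let $Z_{it}$ be independent Bernoulli variables with means $\theta d_{it}$. For integers $m\ge0$, put
$$H_{it}(m)=\theta\sum_{\ell=t}^Tw_{i\ell}\,\mathbb P\big(Z_{it}+\dots+Z_{i,\ell-1}\ge m\big),\qquad \Phi_t(I)=\frac\theta2\sum_{\ell=t}^T\mathbb Er_\ell-\sum_iH_{it}(I_i),$$
where empty sums are zero. We prove $V_t\ge\Phi_t$ by backward induction. Both sides vanish at $T+1$.

Fix $I$, with in-stock set $W$. Put $c_i=H_{i,t+1}(I_i-1)-H_{i,t+1}(I_i)\ge0$ for $i\in W$, and $c_i=0$ otherwise. Conditioning on $Z_{it}$ gives
$$H_{it}(I_i)-H_{i,t+1}(I_i)=\begin{cases}\theta d_{it}c_i,&i\in W,\\ \theta w_{it},&i\notin W.\end{cases}$$
Also, $\Phi_{t+1}(I-\mathbf e_A)=\Phi_{t+1}(I)-c(A)$ for $A\subseteq W$. We now apply (3) with the induction hypothesis, then Lemma 3, and then a union bound over the products outside $W$:
$$\begin{aligned}
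V_t(I)&\ge\Phi_{t+1}(I)+\Pi_t(c,W)\\
&\ge\Phi_{t+1}(I)+\theta\,\mathbb E\big[\mathbf 1_{\{A_t\subseteq W\}}\big(r_t/2-c(A_t)\big)\big]\\
&\ge\Phi_{t+1}(I)+\frac\theta2\mathbb Er_t-\theta\sum_{i\notin W}w_{it}-\theta\sum_{i\in W}d_{it}c_i\ =\ \Phi_t(I).
\end{aligned}$$

It remains to evaluate $\Phi_1(I^0)$. With $m=I_i^0\ge B$, a union bound over sets of $m$ periods gives
$$\mathbb P\Big(\sum_tZ_{it}\ge m\Big)\le\frac{(\theta m)^m}{m!}\le(e\theta)^m\le\frac1{2k}.$$
Therefore
$$V^L\ge\Phi_1(I^0)\ge\frac{\theta R}2-\frac{\theta}{2k}\cdot\frac{kR}2=\frac{\theta R}4.$$
Taking the supremum over policies gives $V^P\le4V^L/\theta$. ∎

**LEMMA 1.** *Let $v\sim F^t$. For all $p\in[0,\infty]^n$, $c\in[0,\infty)^n$, $W\subseteq N$ and $\alpha\in(0,1)$,*
$$\mathbb E\big[u_W(\alpha p+(1-\alpha)c)-u_W(p)\big]\le\ln(1/\alpha)\,\Pi_t(c,W).$$

*Proof.* For $a\in[\alpha,1]$, let $x^a$ equal $ap+(1-a)c$ on $W$ and close all other products. For fixed $v$, put
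$$h(a)=u_W(x^a)=\max_{A\subseteq W,\ p(A)<\infty}\big\{v(A)-c(A)-a\,(p(A)-c(A))\big\}.$$
This function is convex and piecewise linear. Except at finitely many $a$, every maximizer $A$ has $p(A)-c(A)=-h'(a)$. The profit from this consumer at $x^a$ is then $-a\,h'(a)$. Hence
$$h(\alpha)-h(1)=\int_\alpha^1\frac{x^a(A_{x^a})-c(A_{x^a})}{a}\,da.$$
The integrand is bounded, and the expectation of its numerator is at most $\Pi_t(c,W)$. Taking expectations proves the claim. ∎

In the last two lemmas, $v\sim F^t$, and $p$ is a random full price vector independent of $v$. Under an arbitrary offer rule, the consumer buys $A$ and pays $r$. The costs $c\ge0$ and the set $W$ are fixed.

**LEMMA 2.** *If $p$ closes every product outside $W$, then*
$$\mathbb Er\le\Lambda\big(\Pi_t(c,W)+\mathbb Ec(A)\big).$$

*Proof.* Let $\alpha=\alpha^*$. Since $A\subseteq W$, the first inequality in (2) gives
$$u_W(\alpha p+(1-\alpha)c)-u_W(p)\ge r-\alpha p(A)-(1-\alpha)c(A).$$
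Apply Lemma 1 conditionally on $p$, and use $1-\alpha\le\ln(1/\alpha)$. This yields
$$\mathbb E[r-\alpha p(A)]\le\ln(1/\alpha)\big(\Pi_t(c,W)+\mathbb Ec(A)\big).$$
By (2) and (4), $\alpha p(A)\le r/\Lambda$ and $\ln(1/\alpha)=\Lambda-1$. Dividing by $1-1/\Lambda$ completes the proof. ∎

**LEMMA 3.** *For $0<\theta\le1/\Lambda$, whether or not $p$ closes the products outside $W$,*
$$\Pi_t(c,W)\ge\theta\,\mathbb E\big[\mathbf 1_{\{A\subseteq W\}}\big(r/2-c(A)\big)\big].$$

*Proof.* Let $\alpha=(1-\epsilon)/2$. By (4), $\ln(1/\alpha)\le1+\ln\frac1{1-\epsilon}\le\Lambda\le1/\theta$.

Let $p'$ be the coordinatewise maximum of $p$ and $c$. Put $x=\alpha p'+(1-\alpha)c$ and $\Delta=u_W(x)-u_W(p')$. Since $x\le p'$, we always have $\Delta\ge0$.

Moreover, $x\le\alpha p+c$ and $u_W(p')\le u_N(p)$. When $A\subseteq W$, the inequalities in (2) therefore give
$$\Delta\ge v(A)-\alpha p(A)-c(A)-u_N(p)\ge r/2-c(A).$$
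Thus $\Delta\ge\mathbf 1_{\{A\subseteq W\}}(r/2-c(A))$ in every case. Lemma 1, applied to $p'$ conditionally on $p$, gives $\mathbb E\Delta\le\Pi_t(c,W)/\theta$. ∎
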